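# Squared-logarithmic complexity of monotone perturbations of strongly pseudomonotone Lipschitz variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strongly pseudomonotone Lipschitz variational inequalities can be solved at an $R$-linear rate. We determine what replaces this rate when a monotone Lipschitz mapping and a convex Lipschitz cost are added, the feasible set being bounded. The perturbed problem need not be pseudomonotone and may have no Minty solution. Let $\kappa\ge20$ bound the ratio of the Lipschitz constants of the two mappings to the modulus of strong pseudomonotonicity, and let $M$ bound the size of the normalized data. We give a deterministic method, with exactly solved convex subproblems, that reaches gap $\varepsilon$ after $O(\kappa\log^2(M/\varepsilon)+\kappa^{81})$ evaluations in any Hilbert space. Conversely, in infinite dimension and for $\varepsilon\le\kappa^{-12}$, every deterministic or randomized method needs $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations, even if the perturbation is a known linear cost. Thus no uniform linear rate is possible, and the worst-case complexity has order $\kappa\log^2(1/\varepsilon)$ as $\varepsilon\to0$.

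**Keywords** Equilibrium problem · Strongly pseudomonotone mapping · Mixed variational inequality · Extragradient method · Oracle complexity

**Mathematics Subject Classification** 47J20 · 65K15 · 90C33 · 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. Given a strongly pseudomonotone mapping $F:C\to H$, a monotone mapping $B:C\to H$ and a convex function $c:C\to\mathbb R$, we consider the problem

$$\text{find }x^*\in C\text{ such that }\ \langle F(x^*)+B(x^*),y-x^*\rangle+c(y)-c(x^*)\ge0\quad\forall y\in C. \tag{1}$$

This is an equilibrium problem in the sense of Blum and Oettli (1994), for the sum of a strongly pseudomonotone bifunction and a monotone one. We call $x\in C$ an *$\varepsilon$-solution* if

$$\operatorname{gap}(x):=\sup_{y\in C}\{\langle F(x)+B(x),x-y\rangle+c(x)-c(y)\}\le\varepsilon .$$

The unperturbed problem is well understood. The extragradient method of Korpelevich (1976) was carried over to equilibrium problems by Tran et al. (2008). Hai et al. (2024) proved that an inertial, self-adaptive version converges $R$-linearly for strongly pseudomonotone bifunctions of Lipschitz type.

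In applications, such as the electricity market studied in that paper, the bifunction is a sum of an interaction term and a cost. Strong monotonicity survives such additions, but strong pseudomonotonicity does not. For example, $F(x)=\frac32-x$ is strongly pseudomonotone on $[0,1]$. With $B=0$ and $c(x)=-x$, problem (1) has the three solutions $0,\frac12,1$. None of them is a Minty solution, that is, a point $x^*$ with $(\frac12-y)(y-x^*)\ge0$ for all $y\in[0,1]$. A linear subsidy therefore removes the inequality on which the extragradient analysis rests.

Earlier work avoids this difficulty by making assumptions on the sum. The splitting methods of Anh and Hai (2017) and Duc and Le (2021) impose generalized monotonicity on the whole bifunction. The polynomial-time method of Anagnostides et al. (2025) requires a Minty or weak Minty condition, and its cost depends on the dimension. For general Lipschitz mappings, the number of evaluations can be exponential in the number of required digits (Hirsch et al. 1989).

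In this work we assume nothing about the sum. Under the Lipschitz and normalization assumptions of Condition 1 below, we prove the following.

- An $\varepsilon$-solution can be found with $O(\kappa\log^2(M/\varepsilon)+\kappa^{81})$ evaluations and exactly solved convex subproblems. If $B$ is constant, $O(\kappa\log^2(\kappa M/\varepsilon))$ suffice (Theorem 3.1).
- If $H$ is infinite-dimensional and $\varepsilon\le\kappa^{-12}$, then $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations are necessary. This holds for randomized methods, with $B=0$ and $c$ linear (Theorem 4.1).

Hence, in infinite dimension and for large $n$, the best accuracy that $n$ evaluations can guarantee is $\exp(-\Theta(\sqrt{n/\kappa}))$. We know of no published bound of either kind for this class. The term $\kappa^{81}$ has not been optimized, and the general method is not intended as a practical solver.

Several ingredients are borrowed. Root finding over level sets of a cost is familiar in convex optimization (van den Berg and Friedlander 2008). Our basic step combines moving balls (Auslender et al. 2010) with exponential multipliers (Tseng and Bertsekas 1993). Lemma 3.1 is a global, derivative-free relative of the Jacobian criteria for generalized monotonicity (Crouzeix and Ferland 1996). Lemma 3.2 was suggested by the reformulation of Quoc and Muu (2012) used in Hai et al. (2024, Example 2). The lower bound uses chains of hidden directions (Nemirovsky and Yudin 1983), thresholded to withstand randomization (Woodworth and Srebro 2016). Making each step of a binary search expensive is also the idea behind the squared-logarithmic bound of Etessami et al. (2020) for Tarski fixed points.

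Section 2 fixes the terminology and the oracle model. The method is presented and analyzed in Sect. 3, and the lower bound is proved in Sect. 4. Section 5 applies the results to differentiable bifunctions.

## 2 Preliminaries

Let $K\subset H$ be nonempty, closed and convex. A mapping $\Phi:K\to H$ is called

(i) *monotone* if $\langle\Phi(y)-\Phi(x),y-x\rangle\ge0$ for all $x,y\in K$;

(ii) *$\gamma$-strongly pseudomonotone*, where $\gamma>0$, if for all $x,y\in K$,
$$\langle\Phi(x),y-x\rangle\ge0\implies\langle\Phi(y),y-x\rangle\ge\gamma\|y-x\|^2 .$$

The problem $VI(\Phi,K)$ asks for $u\in K$ with $\langle\Phi(u),y-u\rangle\ge0$ for all $y\in K$. If $\Phi$ is Lipschitz and $\gamma$-strongly pseudomonotone, it has exactly one solution $u$ (Kim et al. 2016), and (ii) gives

$$\langle\Phi(y),y-u\rangle\ge\gamma\|y-u\|^2\quad\forall y\in K. \tag{2}$$

We also use the standard fact that a mixed variational inequality with a strongly monotone Lipschitz mapping and a continuous convex cost has exactly one solution.

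**Definition 2.1** A *query* at $x\in C$ returns $F(x)$ and $B(x)$. A method knows $C$, $c$ and the constants $\kappa,M$ of Condition 1. It learns about $F$ and $B$ only through queries, and it may solve convex problems built from known data exactly.

The next lemma is the usual extragradient estimate; compare Hai et al. (2024, Lemma 3.3).

**Lemma 2.1** *Let $T:K\to H$ be $2$-Lipschitz, let $P:K\to\mathbb R$ be continuous and convex, and let $0<\mu\le1$. Suppose that $x^*\in K$ satisfies*
$$\langle T(y),y-x^*\rangle+P(y)-P(x^*)\ge\mu\|y-x^*\|^2\quad\forall y\in K .$$
*For $x\in K$ put*
$$v=\operatorname*{argmin}_{y\in K}\{\langle T(x),y\rangle+P(y)+2\|y-x\|^2\},\qquad x^+=\operatorname*{argmin}_{y\in K}\{\langle T(v),y\rangle+P(y)+2\|y-x\|^2\}.$$
*Then $\|x^+-x^*\|^2\le(1-\mu/4)\|x-x^*\|^2$.*

*Proof* Test the optimality condition of $v$ at $x^+$ and that of $x^+$ at $x^*$. Adding the two gives
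$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-v\|^2-\|x^+-v\|^2+\tfrac12\langle T(x)-T(v),x^+-v\rangle-\tfrac\mu2\|v-x^*\|^2 .$$
The inner product is at most $\|x-v\|^2+\|x^+-v\|^2$. It remains to use $\|x-v\|^2+\|v-x^*\|^2\ge\frac12\|x-x^*\|^2$. ∎

## 3 Convergence analysis

We work under the following assumptions, where $\kappa\ge20$ and $M\ge1$.

**Condition 1**

- (A1) $F$ is $\kappa^{-1}$-strongly pseudomonotone on $C$, and $B$ is monotone on $C$.
- (A2) $F$ and $B$ are $1$-Lipschitz and bounded in norm by $M$ on $C$.
- (A3) $c$ is convex and $M$-Lipschitz on $C$.
- (A4) $\operatorname{diam}C\le1$.

The unit constants are a normalization. If $F,B$ are $L$-Lipschitz and $C$ has diameter $D$, divide the variable by $D$, the mappings by $LD$, and $c$ and $\varepsilon$ by $LD^2$.

Fix $\varepsilon\in(0,1)$ and put
$$\gamma=\frac1{4\kappa}\le\frac1{80},\qquad\nu=\gamma^5,\qquad\eta=\gamma^6,\qquad J=\lceil\gamma^{-20}\rceil .$$
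If $B$ is known to be constant, take $J=0$ instead. The tolerances are
$$\xi=\frac{\gamma^{20}\varepsilon}{2^JM},\qquad\delta_0=\xi^{20},\qquad\zeta=\big(\xi\,2^{-J^2}\big)^{N_0},$$
where $N_0\ge10$ is a sufficiently large absolute constant. Let $u$ be the solution of $VI(F,C)$.

**Algorithm 3.1**

**Initialization.** Compute $\bar u\in C$ with $\|\bar u-u\|\le\xi^2$. Let $U$ be the closed ball with center $\bar u$ and radius $\xi^2$, and let $P_U$ be the projection onto it. Define
$$E(x)=\nu(x-P_Ux),\qquad\hat F=F-E,\qquad B_t=E+(1-t)B(\bar u)+tB\quad(0\le t\le1).$$
Let $\hat c(x)=c(x)+\langle B(\bar u),x\rangle+\frac\nu2\operatorname{dist}^2(x,U)$, shifted by a constant so that $\min_C\hat c=0$. Put
$$K_\tau=\{x\in C:\hat c(x)\le\xi^4+\max\{\tau,0\}\},\qquad\ell_x(y)=\langle\hat F(x),y-x\rangle+\frac{\|y-x\|^2}{2\eta}.$$
For $x\in C$ and $s,\delta>0$, define $S_{t,\delta}(x,s)=(x^+,s^+)$ by

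$$x^+=\operatorname*{argmin}_{y\in C}\Big\{\langle B_t(x),y\rangle+c(y)+\frac{\|y-x\|^2}{2\eta}+\delta s\,e^{\ell_x(y)/\delta}\Big\},\qquad s^+=s\,e^{\ell_x(x^+)/\delta}. \tag{3}$$

A *trial* at $\tau\in[-1/\xi,1/\xi]$ consists of Steps 1–3. It ends as soon as $\tau$ receives a label.

**Step 1.** Compute $x_0\in K_\tau$ within distance $\zeta$ of the solution $u_\tau$ of $VI(\hat F,K_\tau)$. Put $\rho=\|x_0-\bar u\|$. If $\rho\le\xi$, label $\tau$ positive.

**Step 2.** Put $s_0=\exp(\min\{\tau,0\}/\delta_0)$ and $\delta=\gamma^{11}4^{-J}\rho^2$. Compute
$$(x_1,s_1)=S_{0,\delta_0}(x_0,s_0),\qquad(x_{n+1},s_{n+1})=S_{n/J,\delta}(x_n,s_n)\quad(1\le n\le J).$$
Put $(z,s)=(x_{J+1},s_{J+1})$. If $s>3$, label $\tau$ positive.

**Step 3.** Put $a=\hat F(z)$, $\beta=\gamma^{-9}\|z-\bar u\|^{-2}$ and $m(x)=s-1+\beta\langle a,x-z\rangle$. Compute $\hat x\in C$ within distance $\zeta$ of the solution $x^*\in C$ of

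$$\langle F(x^*)+B(x^*)+m(x^*)a,\,y-x^*\rangle+c(y)-c(x^*)\ge0\quad\forall y\in C. \tag{4}$$

Label $\tau$ positive if $m(\hat x)>0$, and negative otherwise.

**Bisection.** Run the trial at $-1/\xi$. If it ends in Step 1, return its point $x_0$. Otherwise set $\tau_\pm=\pm1/\xi$. While $\tau_+-\tau_->\zeta^3$, run the trial at the midpoint, and let the midpoint replace $\tau_+$ if it is positive and $\tau_-$ if it is negative. Return the point $\hat x$ of the trial at $\tau_-$.

The points $\bar u$, $x_0$ and $\hat x$ are computed by the iteration of Lemma 2.1.

**Remark 3.1** Let $A$ be the subdifferential of $c$, extended by $+\infty$ outside $C$. Problem (1) is the case $s=t=1$ of
$$0\in s\hat F(x)+B_t(x)+A(x).$$
For $t=0$, the points $u_\tau$ trace a family of solutions with varying $s$. Step 2 carries one member of this family to $t=1$, and the variation of $s$ compensates for the lack of monotonicity of $\hat F$. Step 3 refines the result, and the bisection restores $s=1$. The cost of Step 2 does not depend on $\varepsilon$.

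The first lemma shows that, as seen from $x$, a strongly pseudomonotone mapping $\Phi$ can fail to be strongly monotone only in the direction $\Phi(x)$.

**Lemma 3.1** *Let $\Phi:C\to H$ be $2$-Lipschitz and $\mu$-strongly pseudomonotone with $\mu\le1/20$, and let $v$ solve $VI(\Phi,C)$. For $x,y\in C$ with $x\ne v$,*
$$\langle\Phi(y)-\Phi(x),y-x\rangle\ge\frac\mu2\|y-x\|^2-\mu^{-8}\frac{\langle\Phi(x),y-x\rangle^2}{\|x-v\|^2}.$$

*Proof* Write $d=\|y-x\|$, $r=\|x-v\|$, $p=\langle\Phi(x),y-x\rangle$ and $q=\langle\Phi(y),y-x\rangle$. We may assume that $q-p<\mu d^2/2$.

If $p\le0\le q$, then $\langle\Phi(x+t(y-x)),y-x\rangle=0$ for some $t\in[0,1]$. Strong pseudomonotonicity then gives $q\ge\mu(1-t)d^2$ and $p\le-\mu td^2$, contrary to our assumption. Hence either $p>0$, in which case $q\ge\mu d^2$, or $q<0$, in which case $p\le-\mu d^2$. In both cases
$$\mu d^2\le2|p|.$$
Since $q-p\ge-2d^2$, we get $q-p-\mu d^2/2\ge-5|p|/\mu$. This proves the lemma when $|p|\ge5\mu^7r^2$. From now on let $|p|<5\mu^7r^2$, so that $d\le\mu r/4$.

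By (2), $\varphi:=\langle\Phi(x),x-v\rangle\ge\mu r^2$. If $p>0$, put $x'=x$ and $y'=y+\frac p{p+\varphi}(v-y)$. Then $\langle\Phi(x'),y'-x'\rangle=0$ and $\|y'-y\|\le2p/(\mu r)$.

If $q<0$, then $\psi:=\langle\Phi(y),x-v\rangle\ge\mu r^2-2dr\ge\mu r^2/2$ and $|q|\le|p|+2d^2\le5|p|/\mu$. Thus $|q|/\psi\le10|p|/(\mu^2r^2)\le1$. Put $y'=y$ and $x'=x+\frac{|q|}\psi(v-x)$. Then $\langle\Phi(y'),x'-y'\rangle=0$.

In either case $x',y'\in C$, one point has moved by a distance $e\le10|p|/(\mu^2r)$, and
$$\langle\Phi(y')-\Phi(x'),y'-x'\rangle\ge\mu\|y'-x'\|^2\ge\mu(d^2-2de).$$
By Lipschitz continuity,
$$q-p\ge\mu(d^2-2de)-2ed-2(d+e)e\ge\frac\mu2d^2-\frac{13}\mu e^2\ge\frac\mu2d^2-\frac{1300\,p^2}{\mu^5r^2}.$$
Finally, $1300\le\mu^{-3}$. ∎

The mapping $E$ is monotone and $\nu$-Lipschitz, and $E(u)=0$. Hence $\hat F$ and $B_t$ are $2$-Lipschitz and bounded by $2M$, the mappings $B_t$ are monotone, and $\hat c$ is $3M$-Lipschitz. At distance at least $2\xi^2$ from $\bar u$, the projection $P_U$ is $\frac12$-Lipschitz. Therefore

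$$\langle B_t(y)-B_t(x),y-x\rangle\ge\frac\nu2\|y-x\|^2\quad\text{if }\|x-\bar u\|,\|y-\bar u\|\ge2\xi^2. \tag{5}$$

The next lemma shows that this strong monotonicity can be taken from $F$ at little cost.

**Lemma 3.2** *The mapping $\hat F$ is $\gamma$-strongly pseudomonotone on $C$, and $u$ solves $VI(\hat F,C)$.*

*Proof* The second claim follows from $\hat F(u)=F(u)$. For the first, let $x\ne y$ and $d=\|y-x\|$. Define $p,q$ for $F$ and $\hat p,\hat q$ for $\hat F$ as in the preceding proof. Then
$$|p-\hat p|\le\nu\|x-u\|d,\qquad|q-\hat q|\le\nu\|y-u\|d .$$
Suppose $\hat p\ge0$. If $p<0$, then $0<|p|\le\nu\|x-u\|d$. If $p\ge0$, then $q\ge4\gamma d^2$. In that case either $\hat q\ge q/2\ge\gamma d^2$ and we are done, or $0<q\le2\nu\|y-u\|d$.

In the two remaining cases, apply Lemma 3.1 to $F$ with $\mu=4\gamma$, at $x$ and at $y$ respectively. It gives $q-p\ge(2\gamma-4\gamma^2)d^2$. Hence $\hat q\ge\hat q-\hat p\ge(2\gamma-4\gamma^2-\nu)d^2\ge\gamma d^2$. ∎

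Put $\omega=1-\eta\nu/2=1-\gamma^{11}/2$. The following inequality explains the exponential update in (3).

**Lemma 3.3** *Let $x,y\in C$, $d=\|y-x\|\le\gamma^{11}\|x-u\|$ and $0<\delta\le\gamma^{10}\|x-u\|^2$. With $\ell=\ell_x(y)$,*
$$\langle\hat F(y)-\hat F(x),y-x\rangle+\omega\big(1-e^{-\ell/\delta}\big)\ell\ge\frac\gamma4d^2 .$$

*Proof* Put $p=\langle\hat F(x),y-x\rangle=\ell-d^2/(2\eta)$ and $q=\langle\hat F(y),y-x\rangle$. The second term on the left is always nonnegative, and

$$\gamma^{-8}\frac{d^4}{2\eta^2\|x-u\|^2}\le\frac\gamma4d^2. \tag{6}$$

Suppose first that $\ell\le8\delta/\gamma$. Lemma 3.1, the bound $p^2\le2\ell^2+d^4/(2\eta^2)$ and (6) give
$$q-p\ge\frac\gamma4d^2-\frac{2\gamma^{-8}\ell^2}{\|x-u\|^2}.$$
For every real $\sigma$ we have $(1-e^{-\sigma})\sigma\ge\sigma^2/(1+\max\{\sigma,0\})$. Thus
$$\omega\big(1-e^{-\ell/\delta}\big)\ell\ge\frac{\gamma\ell^2}{10\delta}\ge\frac{2\gamma^{-8}\ell^2}{\|x-u\|^2},$$
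which proves the claim.

Now suppose that $\ell>8\delta/\gamma$. If $p<0$, then $|p|\le d^2/(2\eta)$, and Lemma 3.1 and (6) suffice. If $p\ge0$, then $q\ge\gamma d^2$, $\ell\ge p$ and $\omega(1-e^{-\ell/\delta})\ge1-\gamma/4$. The left-hand side is then at least
$$q-\frac\gamma4p\ge q-\frac\gamma4(q+2d^2)\ge\frac\gamma4d^2 .\qquad∎$$

**Lemma 3.4** *In a trial that reaches Step 2, the numbers $\rho_n=\|x_n-\bar u\|$ satisfy $2^{-n}\rho\le\rho_n\le2^n\rho$ for $n\le J+1$, and $|\ell_{x_n}(x_{n+1})|\le M$ for $n\le J$. Moreover, there exists*
$$h\in s\hat F(z)+B_1(z)+A(z)\qquad\text{with}\qquad\|h\|\le\gamma^8\sqrt{1+s}\,\|z-\bar u\| .$$

*Proof* Write $t_0=0$, $t_n=n/J$ for $n\ge1$, and
$$w_n=1+s_n,\qquad\Delta_n=x_{n+1}-x_n,\qquad d_n=\|\Delta_n\|,\qquad\ell_n=\ell_{x_n}(x_{n+1}).$$
The optimality condition for (3) is

$$-B_{t_n}(x_n)-s_{n+1}\hat F(x_n)-\frac{w_{n+1}}\eta\Delta_n\in A(x_{n+1}). \tag{7}$$

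Put $V_n=s_{n+1}(\hat F(x_{n+1})-\hat F(x_n))+B_{t_n}(x_{n+1})-B_{t_n}(x_n)$. Then $\|V_n\|\le2w_{n+1}d_n$ and
$$h_{n+1}:=V_n-\frac{w_{n+1}}\eta\Delta_n\in s_{n+1}\hat F(x_{n+1})+B_{t_n}(x_{n+1})+A(x_{n+1}).$$
Let $R_n=\eta\|h_n\|/\sqrt{w_n}$ and $\theta=\gamma^{14}$. We prove by induction that

$$d_n\le2\theta\rho_n,\qquad R_{n+1}\le\theta\rho_{n+1}\qquad(0\le n\le J). \tag{8}$$

All the assertions follow from (8), because $\rho_n\le1$ and $B_{t_J}=B_1$. The last identity also holds when $J=0$, since $B$ is then constant.

*The case $n=0$.* The smooth part of $\hat c$ has the $\nu$-Lipschitz gradient $B_0$. Testing (7) at $x_0$ therefore gives

$$\frac{w_1d_0^2}{2\eta}+s_1\ell_0\le\hat c(x_0)-\hat c(x_1). \tag{9}$$

We claim that the right-hand side is at most $\xi^4$. For $\tau\le0$ this follows from $x_0\in K_\tau$.

Let $\tau>0$, so that $s_1=e^{\ell_0/\delta_0}\ge\ell_0/\delta_0$. By (9), $s_1\ell_0\le3M$, and hence
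$$\langle\hat F(x_0),x_1-x_0\rangle\le\ell_0\le\sqrt{3M\delta_0}\le\xi^9 .$$
Since $\|x_0-u_\tau\|\le\zeta$, every $y\in K_\tau$ satisfies $\langle\hat F(x_0),y-x_0\rangle\ge-4M\zeta\ge-\xi^9$. On the other hand, for $y=x_1+\xi^5(u-x_1)$, inequality (2) and $\|x_0-u\|\ge\xi/2$ give
$$\langle\hat F(x_0),y-x_0\rangle\le\xi^9-\gamma\xi^7/4<-\xi^9 .$$
This point $y$ lies outside $K_\tau$, so $\hat c(x_0)<\hat c(y)\le\hat c(x_1)+3M\xi^5$. The claim follows.

Since $s_0\le1$, we have $s_1\ell_0=s_0\ell_0e^{\ell_0/\delta_0}\ge-\delta_0$. Thus (9) yields $\sqrt{w_1}\,d_0\le\xi^2\le\gamma^{20}\rho$. As $R_1\le2\sqrt{w_1}\,d_0$, this proves (8) for $n=0$.

*The case $n\ge1$.* The vector $\bar h=h_n+(B(x_n)-B(\bar u))/J$ belongs to $s_n\hat F(x_n)+B_{t_n}(x_n)+A(x_n)$. It satisfies
$$\bar R:=\frac{\eta\|\bar h\|}{\sqrt{w_n}}\le\Big(\theta+\frac\eta J\Big)\rho_n\le(1+\gamma^{12})\theta\rho_n .$$
By (7) and the monotonicity of $A$,
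$$\frac{w_{n+1}}\eta d_n^2+(s_{n+1}-s_n)\langle\hat F(x_n),\Delta_n\rangle\le\|\bar h\|d_n .$$
Substitute $\langle\hat F(x_n),\Delta_n\rangle=\ell_n-d_n^2/(2\eta)$ and use $2\eta\|\bar h\|d_n\le w_nd_n^2+\bar R^2$. This gives

$$w_{n+1}d_n^2+2\eta(s_{n+1}-s_n)\ell_n\le\bar R^2. \tag{10}$$

Since $(s_{n+1}-s_n)\ell_n\ge0$, we obtain $d_n\le\bar R\le2\theta\rho_n$.

It follows that $\rho_n,\rho_{n+1}\ge2^{-J-1}\xi\ge4\xi^2$ and $\|x_n-u\|\ge\rho_n/2\ge2^{-J-1}\rho$. Hence both (5) and Lemma 3.3 apply to $x_n,x_{n+1}$. Because $s_{n+1}(1-e^{-\ell_n/\delta})=s_{n+1}-s_n$, they give
$$\langle V_n,\Delta_n\rangle\ge\frac\nu2w_{n+1}d_n^2-\omega(s_{n+1}-s_n)\ell_n .$$
Expanding $\|h_{n+1}\|^2$ and using (10), we find
$$R_{n+1}^2\le(1-\eta\nu+4\eta^2)w_{n+1}d_n^2+2\eta\omega(s_{n+1}-s_n)\ell_n\le\omega\bar R^2 .$$
Consequently,
$$R_{n+1}\le\Big(1-\frac{\gamma^{11}}4\Big)(1+\gamma^{12})\theta\rho_n\le(1-2\theta)\theta\rho_n\le\theta\rho_{n+1}.\qquad∎$$

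We next show that Step 3 is well defined and has condition number $O(\kappa)$.

**Lemma 3.5** *In a trial that reaches Step 3, problem (4) has a unique solution $x^*$, and $|m(x^*)-(s-1)|\le1/4$. The mapping $\Psi=F+B+m(\cdot)a$ satisfies*

$$\langle\Psi(y)-\Psi(x^*),y-x^*\rangle\ge\frac\gamma4\|y-x^*\|^2\quad\forall y\in C. \tag{11}$$

*Furthermore, Lemma 2.1 applies on $C$ with $T=F+B$, $P=c+m^2/(2\beta)$ and $\mu=\gamma/4$.*

*Proof* Put $r=\|z-\bar u\|\ge4\xi^2$ and $C'=\{x\in C:\|x-z\|\le\gamma^6r\}$. For $x\in C'$ we have $\|x-u\|\ge r/2$ and $\|\hat F(x)-a\|\le2\gamma^6r$. Since $T=\hat F+B_1$ with $B_1$ monotone, Lemma 3.1 gives, for $x\in C'$ and all $y\in C$,

$$\begin{aligned}\langle T(y)-T(x),y-x\rangle&\ge\Big(\frac\gamma2-32\gamma^4\Big)\|y-x\|^2-\frac{8\gamma^{-8}}{r^2}\langle a,y-x\rangle^2\\&\ge\frac\gamma4\|y-x\|^2-\frac\beta2\langle a,y-x\rangle^2 .\end{aligned} \tag{12}$$

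Thus $\Psi$ is strongly monotone on $C'$. Let $x^*$ solve (4) with $C'$ in place of $C$.

Lemma 3.4 provides $h\in\Psi(z)+A(z)$ with $\|h\|\le2\gamma^8r$. Adding the variational inequalities at $z$ and $x^*$, and using (12), we get
$$\frac\gamma4\|x^*-z\|^2+\frac\beta2\langle a,x^*-z\rangle^2\le\|h\|\,\|x^*-z\| .$$
Hence $\|x^*-z\|\le8\gamma^7r<\gamma^6r$ and $\beta^2\langle a,x^*-z\rangle^2\le32\gamma^6\le1/16$. The ball constraint is inactive, so by convexity $x^*$ solves (4) on $C$.

Taking $x=x^*$ in (12) gives (11), which implies uniqueness. Finally, (4) yields
$$\langle T(y),y-x^*\rangle+P(y)-P(x^*)\ge\langle T(y)-T(x^*),y-x^*\rangle+\frac\beta2\langle a,y-x^*\rangle^2 ,$$
and the right-hand side is at least $\frac\gamma4\|y-x^*\|^2$ by (12). ∎

The last lemma compares two nearby trials. Its amplification factor depends on the length scale only through $D/\sqrt\delta$. This is what makes the additive term in Theorem 3.1 independent of $\varepsilon$.

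**Lemma 3.6** *Let $(x^+,s^+)=S_{t,\delta}(x,s)$ and $(\tilde x^+,\tilde s^+)=S_{t,\tilde\delta}(\tilde x,\tilde s)$. Suppose that the four points lie in a set of diameter at most $D$, where $D\ge\sqrt\delta$. Put*
$$Z=\delta\log(s/\tilde s)-\langle\hat F(\tilde x),x-\tilde x\rangle,\qquad\Xi=\|x-\tilde x\|+|Z|/D,$$
*and define $Z^+,\Xi^+$ in the same way from the new pairs. Then*
$$\Xi^+\le\frac D{\eta^3\sqrt\delta}\Big(\Xi+\frac{|\chi|}D\Big),\qquad\text{where }\chi=(1-\delta/\tilde\delta)\,\ell_{\tilde x}(\tilde x^+).$$

*Proof* Write $e=\|x-\tilde x\|$, $e_+=\|x^+-\tilde x^+\|$ and $\lambda=\log(s^+/\tilde s^+)$. The function
$$\phi=\delta\log(s/\tilde s)+\ell_x-\ell_{\tilde x}$$
is affine. Its gradient has norm at most $2e/\eta$, and $\phi(x)=Z-e^2/(2\eta)$. Thus $Y=\phi(\tilde x^+)+\chi$ satisfies

$$|Y|\le|Z|+3De/\eta+|\chi|. \tag{13}$$

The updates in (3) give

$$\delta\lambda=\ell_x(x^+)-\ell_x(\tilde x^+)+Y. \tag{14}$$

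Expanding the difference in (14), we obtain

$$|Z^+|=\Big|Y+\Big\langle\hat F(x)-\hat F(\tilde x^+)+\frac{x^++\tilde x^+-2x}{2\eta},\,x^+-\tilde x^+\Big\rangle\Big|\le|Y|+\frac{2De_+}\eta. \tag{15}$$

By its optimality condition, $x^+$ also minimizes
$$\langle B_t(x),y\rangle+c(y)+\frac{\|y-x\|^2}{2\eta}+s^+\ell_x(y)$$
over $y\in C$. This function is $(1+s^+)/\eta$-strongly convex, and the analogous statement holds for $\tilde x^+$. Compare each minimizer with the other point, add the inequalities, and use (14):
$$\frac{2+s^++\tilde s^+}{2\eta}e_+^2\le\frac{2(1+\tilde s^+)}\eta ee_++(s^+-\tilde s^+)(Y-\delta\lambda).$$
By the mean value theorem, $s^+-\tilde s^+=\bar s\lambda$ with $\bar s$ between $s^+$ and $\tilde s^+$. The last term is therefore at most $\bar sY^2/(4\delta)$. Hence $e_+^2\le4ee_++\eta Y^2/(2\delta)$, and so
$$e_+\le4e+|Y|/\sqrt\delta .$$
Combining this with (13) and (15) gives the assertion with the factor $15D/(\eta^2\sqrt\delta)$, and $15\le1/\eta$. ∎

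**Theorem 3.1** *Let Condition 1 hold and let $0<\varepsilon<1$. Algorithm 3.1 returns an $\varepsilon$-solution of (1) after*
$$O\big(\kappa\log^2(M/\varepsilon)+\kappa^{81}\big)$$
*queries and convex subproblems. If $B$ is constant and $J=0$ is used, this number is $O(\kappa\log^2(\kappa M/\varepsilon))$. The implied constants are absolute.*

*Proof* By Lemmas 2.1, 3.2 and 3.5, the initialization and each trial cost $O(\kappa\log(1/\zeta)+J)$. There are $O(\log(1/\zeta))$ trials, and
$$\log(1/\zeta)=O\big(\log(\kappa M/\varepsilon)+J^2\big).$$
This gives both counts. It remains to bound the gap of the output.

Call a quantity *negligible* if its absolute value is at most $\zeta(\xi2^{-J^2})^{-O(1)}$, with an absolute exponent independent of $N_0$. The numbers $M$, $1/\gamma$, $1/\delta_0$, $1/\delta$ and $\beta$ are all at most $\xi^{-O(1)}$. Only finitely many exponents occur below, so $N_0$ can be fixed to make every negligible quantity at most $\xi$.

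*The endpoints.* At $\tau=1/\xi$ we have $K_\tau=C$ and $u_\tau=u$. The trial ends in Step 1, so this endpoint is positive.

Suppose that the trial at $-1/\xi$ also ends in Step 1. For $y\in C$, convexity gives
$$-\xi^4\le\hat c(x_0+\xi(y-x_0))-\hat c(x_0)\le\xi\big[\langle B(\bar u),y-x_0\rangle+c(y)-c(x_0)\big]+2\nu\xi^2 .$$
The bracket is thus at least $-\xi$. Since $\|x_0-\bar u\|\le\xi$, $\|x_0-u\|\le2\xi$ and $u$ solves $VI(F,C)$, we get $\operatorname{gap}(x_0)\le6M\xi\le\varepsilon$.

Otherwise, Lemma 3.4 and $\delta\ge\delta_0$ give
$$\log s\le\frac{-1/\xi+(J+1)M}{\delta_0}\le-1 .$$
By Lemma 3.5, $m(x^*)<-1/3$. Since $m(\hat x)-m(x^*)$ is negligible, this endpoint is negative.

*The final pair.* Use plain symbols for the trial at the final $\tau_-$ and tildes for the trial at $\tau_+$. Put $v=u_{\tau_-}$ and $\tilde v=u_{\tau_+}$. Since $v\in K_{\tau_+}$, inequality (2) gives $\gamma\|v-\tilde v\|^2\le\langle\hat F(v),v-\tilde v\rangle$.

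Moving $\tilde v$ toward a minimizer of $\hat c$ by a fraction at most $\zeta^3/\xi^4$ produces a point $y\in K_{\tau_-}$. As $\langle\hat F(v),y-v\rangle\ge0$, we obtain $\gamma\|v-\tilde v\|^2\le2M\zeta^3/\xi^4$. Therefore

$$\|x_0-\tilde x_0\|\le3\zeta. \tag{16}$$

Put $m^*=m(x^*)$. Since $\tau_-$ is negative, $\max\{m^*,0\}$ is negligible. Lemma 3.5 then gives $s\le3/2$ and $m^*\ge-5/4$. By (4),

$$\operatorname{gap}(x^*)\le\sup_{y\in C}m^*\langle a,y-x^*\rangle\le2M|m^*|. \tag{17}$$

The gap is $5M$-Lipschitz, so it suffices to prove $\operatorname{gap}(x^*)\le\varepsilon/2$. By (17), this holds whenever $m^*$ is negligible, and in particular when $m^*\ge0$. Assume $m^*<0$.

*Case 1: the trial at $\tau_+$ ended in Step 1.* By (16), $\rho\le2\xi$. Lemma 3.4 and the proof of Lemma 3.5 show that $z$ and $x^*$ lie within $2^{J+3}\xi$ of $u$. Since $u$ solves $VI(\hat F,C)$,
$$\langle a,y-x^*\rangle\ge-4M\,2^{J+3}\xi=-32\gamma^{20}\varepsilon\quad\forall y\in C .$$
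The first inequality of (17) gives $\operatorname{gap}(x^*)\le40\gamma^{20}\varepsilon\le\varepsilon/2$.

*Case 2: the trial at $\tau_+$ reached Step 2.* Apply Lemma 3.6 to the first step, with $D=1$ and the common parameter $\delta_0$. By (16) and $\delta_0|\log(s_0/\tilde s_0)|\le\zeta^3$, both $\|x_1-\tilde x_1\|$ and $\log(s_1/\tilde s_1)$ are negligible.

For the remaining $J$ steps, if any, Lemma 3.4 allows us to take $D=2^{J+3}\rho$. The amplification factor of each step is
$$\frac D{\eta^3\sqrt\delta}\le2^{2J+3}\gamma^{-24}=2^{O(J)},$$
and $|\chi|\le M|1-\rho^2/\tilde\rho^2|$ is negligible. The total amplification is $2^{O(J^2)}$. Hence $\|z-\tilde z\|$ and $\log(s/\tilde s)$ are negligible.

In particular $\tilde s<3$, so $\tau_+$ received its label in Step 3. The differences $s-\tilde s$, $a-\tilde a$ and $\beta-\tilde\beta$ are negligible. So are $m-\tilde m$ and $\Psi-\tilde\Psi$, uniformly on $C$. Adding the two inequalities (4) and using (11), we get
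$$\|x^*-\tilde x^*\|\le\frac4\gamma\|\Psi(\tilde x^*)-\tilde\Psi(\tilde x^*)\| .$$
Thus $m^*-\tilde m(\tilde x^*)$ is negligible. Since $\tau_+$ is positive, the negative part of $\tilde m(\tilde x^*)$ is negligible too. As $m^*<0$, it follows that $m^*$ is negligible, which completes the proof. ∎

## 4 Optimality of the convergence rate

We now show that neither the squared logarithm nor its factor $\kappa$ can be improved.

**Theorem 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $H$ be infinite-dimensional, $\kappa\ge20$ and $0<\varepsilon\le\kappa^{-12}$. There are a set $C$ and a linear function $c$ such that any deterministic or randomized method that finds an $\varepsilon$-solution with probability at least $2/3$, for every $F$ satisfying Condition 1 with $B=0$ and $M=1$, makes at least*
$$c_0\,\kappa\log^2(1/\varepsilon)$$
*queries in the worst case.*

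*Proof* Put
$$k=\lfloor\kappa/10\rfloor,\qquad m=\Big\lfloor\log_{400}\frac1{\kappa^5\varepsilon}\Big\rfloor,\qquad Q=km,\qquad\alpha=\frac{20^{-m}}{2k^{3/2}},\qquad\vartheta=\frac\alpha{2\sqrt Q}.$$
Then $k\ge2$, $m\ge3$ and $m=\Theta(\log(1/\varepsilon))$. Write $H=H_0\times\mathbb R$. We first work on
$$C=\{x\in H_0:\|x\|\le1\}\times[0,1]$$
and normalize afterwards.

*The instances.* Form a binary tree of closed intervals with root $[0,1]$. The children of an interval are its second and fourth fifths. Intervals at depth $m$ are *leaves*, and the others are *inner*. The *plateau* of an inner interval $I$ consists of its middle three fifths. Put
$$R_I(t)=\min\{\operatorname{dist}(t,\mathbb R\setminus I),\,|I|/5\}.$$
The open intervals on which these functions have nonzero slope are disjoint. Hence $\sum_I|R_I(t)-R_I(t')|\le|t-t'|$. Also $\sum_IR_I(t)\le1/4$.

Take orthonormal vectors $e_{I,j}\in H_0$, for inner $I$ and $0\le j\le Q$, and let $t^*$ be the midpoint of a leaf. These will be chosen at random. Let $\Pi_r$ be the projection onto the ball of radius $r$ about $0$, and put $\sigma(v)=\operatorname{sign}(v)\max\{|v|-\vartheta,0\}$. Define

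$$T_I(x,t)=\Pi_{R_I(t)}\Big(\frac{R_I(t)}{\sqrt k}e_{I,0}+\Big(1-\frac1k\Big)\sum_{j=0}^{Q-1}\sigma(\langle x,e_{I,j}\rangle)\,e_{I,j+1}\Big), \tag{18}$$

and put $T=\sum_IT_I$ and $G(x,t)=x-T(x,t)$. Let $b(x,t)$ be the projection of $t-t^*$ onto $[-r,r]$, where $r=\max\{\alpha-\|G(x,t)\|,0\}$. Finally, set
$$\Phi=(G,b),\qquad F=\Phi+(0,48k),\qquad B=0,\qquad c(x,t)=-48kt .$$

*Verification of Condition 1.* The mapping $T$ is $(1-1/k)$-Lipschitz in $x$ and $2$-Lipschitz in $t$, and $\|T\|\le1/4$. Hence $G$ and $b$ are $3$-Lipschitz, $\Phi$ is $5$-Lipschitz, and $\|\Phi\|\le2$ on $C$.

For $z,z'\in C$, write $z'-z=(\Delta x,\Delta t)$ and $d=\|z'-z\|\le3$. Then
$$\langle F(z')-F(z),z'-z\rangle\ge\frac{\|\Delta x\|^2}k-2|\Delta t|\,\|\Delta x\|-3d|\Delta t|\ge\frac{d^2}k-6d|\Delta t| .$$
Suppose $\langle F(z),z'-z\rangle\ge0$. Then $\Delta t\ge-d/(24k)$. If $\Delta t\le d/(12k)$, the last display gives $\langle F(z'),z'-z\rangle\ge d^2/(2k)$. Otherwise $\langle F(z'),z'-z\rangle\ge4d-2d\ge d^2/(2k)$. Thus $F$ is $\frac1{2k}$-strongly pseudomonotone.

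With $\lambda=1/(10k)$, the data
$$\lambda C,\qquad\tfrac\lambda5F(\cdot/\lambda),\qquad\tfrac{\lambda^2}5c(\cdot/\lambda)$$
satisfy Condition 1 with $M=1$. This scaling divides the gap by $500k^2$, and $500k^2\varepsilon<\alpha^2/4$ by the choice of $m$. It therefore suffices to bound the cost of finding a point with unscaled gap below $\alpha^2/4$.

The unscaled gap at $z=(x,t)$ equals $\sup_{y\in C}\langle\Phi(z),z-y\rangle$. Testing with $(T(x,t),t)$ and with $(x,t^*)$ bounds it below by $\|G(x,t)\|^2$ and by $b(x,t)(t-t^*)$. Hence a successful output satisfies

$$\|G(x,t)\|<\alpha/2,\qquad|t-t^*|<\alpha/2. \tag{19}$$

*An unfinished chain hides $b$.* We claim that

$$t\text{ in the plateau of }I,\quad|\langle x,e_{I,Q}\rangle|\le\vartheta\quad\implies\quad\|G(x,t)\|\ge\alpha,\quad b(x,t)=0. \tag{20}$$

Indeed, $R=R_I(t)\ge5^{-m}$. The vector
$$x^\circ=\frac R{\sqrt k}\sum_{j=0}^Q\Big(1-\frac1k\Big)^je_{I,j}$$
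has norm at most $R$, so $\|T_I(x^\circ,t)-x^\circ\|\le\vartheta\sqrt Q$. Let $x_I$ be the projection of $x$ onto the span of $e_{I,0},\dots,e_{I,Q}$. Using the contraction property and $(1-1/k)^Q\ge4^{-m}$, we get
$$\|G(x,t)\|\ge\|x_I-T_I(x_I,t)\|\ge\frac{\|x_I-x^\circ\|}k-\vartheta\sqrt Q\ge2\alpha-\frac\vartheta k-\vartheta\sqrt Q\ge\alpha .$$
This proves (20).

*Random directions.* Fix a deterministic method and count its output as a last query. Suppose that it makes at most $N<Q(m-1)/4$ queries. From a fixed orthonormal sequence in $H_0$, reserve a separate block of $W$ vectors for each pair $(I,j)$. Choose each $e_{I,j}$ uniformly from its block, independently.

A query $(x,t)$ is *in* $I$ if $t\in I$. At any query, let $n_I$ be the number of earlier queries in $I$. Call a run *regular* if every query satisfies
$$|\langle x,e_{I,j}\rangle|\le\vartheta\quad\text{for all inner }I\text{ and }n_I\le j\le Q .$$

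Fix $t^*$, and consider the modified oracle that keeps only the terms $j<n_I$ of the sum in (18). Before each query, its past answers involve only vectors $e_{I,j}$ with $j<n_I$. Given these answers, the remaining vectors are still uniform in their blocks. Since $\|x\|\le1$, at most $\vartheta^{-2}$ vectors of a block have inner product with $x$ exceeding $\vartheta$ in absolute value.

The true and modified runs coincide up to the first query that violates regularity. Thus the true run is irregular with probability at most $N2^m(Q+1)/(\vartheta^2W)$. Choose $W$, depending only on $k$ and $m$, so large that with probability at least $9/10$ the runs for all $2^m$ leaves are regular. Fix directions with this property.

*A random leaf.* Let $I$ be inner, and consider the runs for the leaves below $I$. As long as $n_I<Q$, they receive the same answers. Indeed, $G$ does not depend on $t^*$. On the plateau of $I$ we have $b=0$ by (20). Outside the plateau, $|t-t^*|\ge5^{-m}/2\ge\alpha$, and the sign of $t-t^*$ is the same for all these leaves.

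Hence the first $Q$ queries in $I$, or all of them if there are fewer, are common to these runs. One child of $I$ contains at most $Q/2$ of them. Designate one such child as *light*.

Now choose the leaf uniformly, and let $I_0\supset\dots\supset I_m$ be the path to it. If the run succeeds, then by (19) its output lies in the plateau of $I_{m-1}$ and has $\|G\|<\alpha$. By (20) and regularity, $I_{m-1}$ has received at least $Q$ queries, and so have its ancestors.

For $j\le m-1$, let $N_j$ be the index of the $Q$-th query in $I_j$. The sequence $N_j$ is nondecreasing, and $N_j\ge N_{j-1}+Q/2$ whenever $I_j$ is light. Success therefore requires
$$N\ge\frac Q2\,\#\{1\le j\le m-1:\ I_j\text{ is light}\}.$$
This count is binomial with parameters $m-1$ and $1/2$. With probability at least $1/2$ it is at least $(m-1)/2$, and then the run fails.

The method thus succeeds with probability at most $\frac1{10}+\frac12<\frac23$. The distribution of the instances does not depend on the method, so averaging over random seeds gives the same bound for randomized methods. At least $km(m-1)/4-1\ge km(m-1)/6$ queries are therefore necessary. ∎

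**Remark 4.1** Let $N(\kappa,M,\varepsilon)$ be the optimal worst-case number of queries under Condition 1 in an infinite-dimensional space, for deterministic or for randomized methods. Theorems 3.1 and 4.1 give an absolute constant $C_0$ such that, for all $\kappa\ge20$ and $M\ge1$,
$$c_0\kappa\le\liminf_{\varepsilon\to0}\frac{N(\kappa,M,\varepsilon)}{\log^2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\kappa,M,\varepsilon)}{\log^2(1/\varepsilon)}\le C_0\kappa .$$
In particular, no method reduces the gap at an $R$-linear rate with constants depending only on $\kappa$ and $M$. For $B=0$ and $M=1$, the two bounds match throughout the range $\varepsilon\le\kappa^{-12}$. For general $B$, we have not determined the best dependence on $\kappa$ at moderate accuracy.

## 5 Application to equilibrium problems

Let $f,g:C\times H\to\mathbb R$ vanish on the diagonal and be convex and differentiable in the second variable. Put
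$$F(x)=\nabla_yf(x,y)|_{y=x},\qquad B(x)=\nabla_yg(x,y)|_{y=x}.$$

**Theorem 5.1** *Let $\kappa\ge20$ and $M\ge1$. Suppose that (A2)–(A4) hold and that, for all $x,y\in C$,*
$$f(x,y)\ge0\implies f(y,x)\le-\kappa^{-1}\|x-y\|^2,\qquad g(x,y)+g(y,x)\le0 .$$
*Then, for $0<\varepsilon<1$ and within the bounds of Theorem 3.1, Algorithm 3.1 finds $x\in C$ such that*
$$f(x,y)+g(x,y)+c(y)-c(x)\ge-\varepsilon\quad\forall y\in C .$$

*Proof* By convexity, $f(x,y)\ge\langle F(x),y-x\rangle$ and $g(x,y)\ge\langle B(x),y-x\rangle$. The second inequality shows that $B$ is monotone. If $\langle F(x),y-x\rangle\ge0$, then $f(x,y)\ge0$, and so
$$\langle F(y),x-y\rangle\le f(y,x)\le-\kappa^{-1}\|x-y\|^2 .$$
Thus (A1) holds. The same two inequalities show that every $\varepsilon$-solution of (1) has the required property. ∎

**Remark 5.1** For $w\in C$ and $\lambda>0$, the proximal subproblem of $f$ asks for $x\in C$ with
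$$f(x,y)+\lambda^{-1}\langle x-w,y-x\rangle\ge0\quad\forall y\in C .$$
It need not be pseudomonotone. It has the same solutions as (1) with $B=0$ and $c=\|\cdot-w\|^2/(2\lambda)$. Under the assumptions of Theorem 5.1, an $\varepsilon$-solution of the latter problem therefore costs $O(\kappa\log^2(\kappa\max\{M,1/\lambda\}/\varepsilon))$ queries, for every $\lambda>0$.

## References

Anagnostides I, Farina G, Sandholm T, Zhang BH (2025) A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432

Anh PK, Hai TN (2017) Splitting extragradient-like algorithms for strongly pseudomonotone equilibrium problems. Numer Algorithms 76:67–91

Auslender A, Shefi R, Teboulle M (2010) A moving balls approximation method for a class of smooth constrained minimization problems. SIAM J Optim 20:3232–3259

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. Math Student 63:123–145

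Crouzeix J-P, Ferland JA (1996) Criteria for differentiable generalized monotone maps. Math Program 75:399–406

Duc PM, Le XT (2021) A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot-Nash model. RAIRO Oper Res 55:S1395–S1410

Etessami K, Papadimitriou CH, Rubinstein A, Yannakakis M (2020) Tarski's theorem, supermodular games, and the complexity of equilibria. In: Innovations in Theoretical Computer Science. arXiv:1909.03210

Hai LTT, Thong DV, Vuong PT (2024) An inertial extragradient method for solving strongly pseudomonotone equilibrium problems in Hilbert spaces. Comput Appl Math 43

Hirsch MD, Papadimitriou CH, Vavasis SA (1989) Exponential lower bounds for finding Brouwer fixed points. J Complexity 5:379–416

Kim DS, Vuong PT, Khanh PD (2016) Qualitative properties of strongly pseudomonotone variational inequalities. Optim Lett 10:1669–1679

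Korpelevich GM (1976) The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 12:747–756

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Quoc TD, Muu LD (2012) Iterative methods for solving monotone equilibrium problems via dual gap functions. Comput Optim Appl 51:709–728

Tran DQ, Dung ML, Nguyen VH (2008) Extragradient algorithms extended to equilibrium problems. Optimization 57:749–776

Tseng P, Bertsekas DP (1993) On the convergence of the exponential multiplier method for convex programming. Math Program 60:1–19

van den Berg E, Friedlander MP (2008) Probing the Pareto frontier for basis pursuit solutions. SIAM J Sci Comput 31:890–912

Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29
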